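# On the Dimension and Complexity of Closest Equilateral Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two outer Napoleon transformations carry any triangle to an equilateral triangle closest to it in the least-squares sense. The answer is explicit, and it lies in the plane of the original. We determine how far these two properties extend to polygons, where "equilateral" means only that all sides are equal and self-intersections are allowed. The least dimension that always contains a closest equilateral polygon to a planar $n$-gon is $2$ for $n=3$, $3$ for $4\le n\le 7$, $4$ for $8\le n\le 12$, and $5$ for all $n\ge 13$. Some strictly convex polygons need all five dimensions. We find the corresponding thresholds for polygons in $\mathbb R^m$ for every $m\ge2$. If the given polygon lies in $\mathbb R^m$ and the equilateral one is confined to $\mathbb R^d$, with $d\ge m$ fixed, then computing the optimal value to a prescribed number of bits takes polynomial time when $d=1$ or $d\ge m+3$, and is NP-hard in every other case.

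## 1. Introduction.

Napoleon's theorem says that the centers of three equilateral triangles erected outward on the sides of a triangle again form an equilateral triangle. Arslan and Koditschek [1] found that performing this construction twice gives an equilateral triangle nearest to the original, as measured by the sum of squared distances between corresponding vertices. Their theorem holds in every ambient dimension. Its proof first shows that nothing is gained by leaving the plane of the triangle, and then solves the planar problem in closed form.

Related problems have explicit solutions too. Douglas [2] and Neumann [3] extended Napoleon's construction so that it produces regular polygons. Coleman et al. [4] minimize the largest displacement with which three robots can form a triangle of a given shape. Cantarella, Chapman, Reiter and Shonkwiler [5] construct the closest closed equilateral polygon to almost any open equilateral chain, with distance measured between edge vectors rather than vertices.

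In this paper we study the problem of [1] for any number of vertices. Given $x_1,\dots,x_n\in\mathbb R^m$ and $d\ge m$, let $E_d(\mathbf x)$ be the optimal value of

$$
\begin{aligned}
\text{minimize}\quad&\|x_1-y_1\|^2+\dots+\|x_n-y_n\|^2\\
\text{subject to}\quad&\|y_1-y_2\|=\|y_2-y_3\|=\dots=\|y_n-y_1\|,
\end{aligned}\tag{1}
$$

where $y_1,\dots,y_n\in\mathbb R^d\supseteq\mathbb R^m$. Let $D(m,n)$ be the least $d\ge m$ beyond which further dimensions lower the value for no $n$-gon in $\mathbb R^m$. The first step of [1] says that $D(2,3)=2$. We determine $D(m,n)$ for all $m\ge2$ (Theorem 1). For planar polygons the answer is:

| $n$ | $3$ | $4$ to $7$ | $8$ to $12$ | $13$ or more |
|---|---|---|---|---|
| $D(2,n)$ | $2$ | $3$ | $4$ | $5$ |

Five dimensions can be necessary even for a strictly convex polygon (Theorem 2). We also show that, unless $\mathrm P=\mathrm{NP}$, the second step of [1] has no analogue for polygons that can be evaluated in time polynomial in the input size and the number of bits requested. Computing $E_d$ in this sense is NP-hard for $2\le d\le m+2$, and takes polynomial time for all other $d\ge m$ (Theorem 3). In particular, the planar problem is NP-hard even when the given vertices are collinear.

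Our upper bounds are applications of known tools: the rank bound of Barvinok [6] and Pataki [7], the fact that cycles have Gram dimension at most three [8], and the semidefinite relaxation used in network localization [9]. The contribution is the matching examples and the hardness results, for which we know of no precedent for (1). We certify the examples by positive semidefinite stresses, following Connelly [10]. The idea of encoding Partition in the closing of a cycle is due to Saxe [11], and its version with angles appears in [12, 13]. In those works the individual edge lengths carry the data. In (1) all edges have the same unknown length, so the data must enter through the objective alone.

## 2. Blocks and Rigid Polygons.

An *$n$-gon* is any tuple $\mathbf x=(x_1,\dots,x_n)$ of points, with $n\ge3$ and indices taken modulo $n$. Its edges are $\Delta x_i:=x_{i+1}-x_i$. We write $\mathbf x\cdot\mathbf y:=\sum_i x_i\cdot y_i$ and $\|\mathbf x\|^2:=\mathbf x\cdot\mathbf x$.

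The equilateral polygons in $\mathbb R^d$, side length zero included, form a closed set. Hence the minimum in (1) is attained and $\sqrt{E_d}$ is $1$-Lipschitz. The value $E_d(\mathbf x)$ is nonincreasing in $d$ and constant for $d\ge m+n$. We denote this constant by $E_\infty(\mathbf x)$, and call an equilateral polygon attaining it *closest* to $\mathbf x$.

We construct polygons whose closest equilateral polygons are known in advance. A *block* of size $k$ is a sequence of real numbers $\phi_1,\dots,\phi_k$ with sum zero and nonzero differences $\delta_i:=\phi_{i+1}-\phi_i$, whose *weights* $\lambda_i:=(\phi_1+\dots+\phi_i)/\delta_i$ satisfy

$$
\lambda_i\phi_i\phi_{i+1}>0\quad(1\le i<k),\qquad \lambda_1+\dots+\lambda_{k-1}=0.\tag{2}
$$

A block read backwards is again a block. The *standard block* of size $k\ge4$ is

$$
\phi_1=a,\qquad\phi_2=1-a,\qquad\phi_i=2(-1)^i\ \ (3\le i<k),\qquad\phi_k=(-1)^k,\tag{3}
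$$

where $0<a<\frac12$. Its weights are $\frac a{1-2a}$ and $-\frac1{3-a}$, then $k-4$ copies of $-\frac14$, and finally $-\frac13$. The inequalities in (2) hold, and by the intermediate value theorem we can fix $a=a(k)$ so that the weights sum to zero.

Now concatenate $B\ge1$ blocks into a cyclic sequence $\phi_1,\dots,\phi_n$, and let $j(i)$ be the number of the block containing $i$. The edge from the last vertex of a block to the first vertex of the next is a *link*, and has weight $\lambda_i:=0$. The other edges are *internal*. We use the notation $\delta_i$ for links too. For an $n$-gon $\mathbf p$ in $\mathbb R^m$ with edges $e_i$, define $\mathbf x=\mathrm X(\mathbf p)$ by

$$
x_i:=p_i+\lambda_{i-1}e_{i-1}-\lambda_ie_i.\tag{4}
$$

For this polygon the objective of (1) is a constant plus a sum of squares:

**Lemma 1.** *Let $\mathbf x=\mathrm X(\mathbf p)$ and $K:=\|\mathbf x\|^2-\mathbf x\cdot\mathbf p$. For every equilateral $\mathbf y$ in $\mathbb R^d$, $d\ge m$, the difference $\mathbf z:=\mathbf y-\mathbf p$ satisfies*

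$$
\|\mathbf x-\mathbf y\|^2=K+\sum_{i\text{ internal}}\lambda_i\phi_i\phi_{i+1}\left\|\frac{z_{i+1}}{\phi_{i+1}}-\frac{z_i}{\phi_i}\right\|^2.\tag{5}
$$

*Thus $\|\mathbf x-\mathbf y\|^2\ge K$, with equality exactly when $y_i=p_i+\phi_iv_{j(i)}$ for some $v_1,\dots,v_B\in\mathbb R^d$.*

*Proof.* Consider the bilinear form $Q(\mathbf y,\mathbf y'):=\mathbf y\cdot\mathbf y'+\sum_i\lambda_i\,\Delta y_i\cdot\Delta y_i'$. By (4), $Q(\mathbf y',\mathbf p)=\mathbf y'\cdot\mathbf x$ for all $\mathbf y'$. Since $\mathbf y$ is equilateral and the weights sum to zero, $Q(\mathbf y,\mathbf y)=\|\mathbf y\|^2$. Hence $\|\mathbf x-\mathbf y\|^2=K+Q(\mathbf z,\mathbf z)$.

The sum in (5) is the usual ground-state factorization of $Q(\mathbf z,\mathbf z)$. Indeed, the mixed terms agree, and the coefficient of $\|z_i\|^2$ in the sum is

$$
\frac{\lambda_i\phi_{i+1}+\lambda_{i-1}\phi_{i-1}}{\phi_i}=\lambda_i+\lambda_{i-1}+\frac{\lambda_i\delta_i-\lambda_{i-1}\delta_{i-1}}{\phi_i}=\lambda_i+\lambda_{i-1}+1.\qquad\square
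$$

The equality case is governed by a linear system. Its unknowns are vectors $u_j\in\mathbb R^m$ and numbers $g_{jj}$, $g_{j,j+1}=g_{j+1,j}$ and $s$, with block numbers taken modulo $B$. The edge $e_i$, with $j=j(i)$ and $j'=j(i+1)$, contributes the equation

$$
2e_i\cdot(\phi_{i+1}u_{j'}-\phi_iu_j)+\phi_i^2g_{jj}-2\phi_i\phi_{i+1}g_{jj'}+\phi_{i+1}^2g_{j'j'}=s.\tag{6}
$$

When $j=j'$ this reads

$$
2\delta_i\,e_i\cdot u_j+\delta_i^2g_{jj}=s.\tag{7}
$$

We call $\mathbf p$ *rigid* if (6) has only the zero solution. This is an open condition on $\mathbf p$.

**Remark 1.** Suppose two edges of a polygon are linearly independent. After any sufficiently small change of the other edges, we can close the polygon again by changing these two slightly, and can give them any prescribed lengths near their original ones. This is because the two edges and their sum form a nondegenerate triangle.

In a rigid polygon, each of the first three blocks forces a new dimension:

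**Lemma 2.** *Let $\mathbf p$ be a rigid polygon in $\mathbb R^m$ with unit edges, not all parallel, and let $r:=\min(B,3)$. Arbitrarily near $\mathrm X(\mathbf p)$ there is a polygon $\mathbf x$ in $\mathbb R^m$ whose closest equilateral polygon is unique up to isometries fixing $\mathbb R^m$ pointwise, and has affine dimension $m+r$. In particular, $E_{m+r-1}(\mathbf x)>E_\infty(\mathbf x)$.*

*Proof.* Let $w_1,\dots,w_r$ be orthogonal vectors of small length $\rho>0$ in $\mathbb R^r$, and put $w_j:=w_3$ for $3<j\le B$. By Remark 1 we can perturb $\mathbf p$, by an amount tending to zero with $\rho$, so that the polygon

$$
y_i^\circ:=(p_i,\ \phi_iw_{j(i)})\in\mathbb R^m\times\mathbb R^r
$$

has unit edges. The perturbed $\mathbf p$ is still rigid. Put $\mathbf x:=\mathrm X(\mathbf p)$.

By Lemma 1, $\mathbf y^\circ$ is closest to $\mathbf x$, and every closest polygon has the form $y_i=p_i+\phi_iv_{j(i)}$. Let $\ell$ be its side length and $u_j$ the projection of $v_j$ to $\mathbb R^m$. Subtracting $\|\Delta y_i^\circ\|^2=1$ from $\|\Delta y_i\|^2=\ell^2$ gives (6), with $g_{jj'}=v_j\cdot v_{j'}-w_j\cdot w_{j'}$ and $s=\ell^2-1$. By rigidity the $v_j$ are orthogonal to $\mathbb R^m$, and have the same lengths and the same cyclically consecutive inner products as the $w_j$. Hence $v_j=v_3$ for $j>3$, and $v_1,\dots,v_r$ are orthogonal of length $\rho$. This proves uniqueness.

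Finally, suppose $(\xi,\zeta)\in\mathbb R^m\times\mathbb R^r$ is orthogonal to every edge of $\mathbf y^\circ$. Multiplying the $i$th orthogonality relation by $2\delta_i$ gives (6) with $u_j=\xi$, $g_{jj'}=\zeta\cdot(w_j+w_{j'})$ and $s=0$. So $\xi=0$ and $\zeta=0$, and $\mathbf y^\circ$ has affine dimension $m+r$. $\square$

When the blocks are long enough, rigidity can be obtained by perturbation:

**Lemma 3.** *Let $m\ge2$ and $B\ge2$. Suppose that all blocks have size at least $m+2$, and that one has size at least $m+3$ and two internal edges with different values of $\delta_i^2$. Then every polygon in $\mathbb R^m$ with unit edges and two nonparallel links is a limit of rigid polygons with unit edges.*

*Proof.* In the distinguished block choose $m+2$ internal edges, including the two mentioned, and form the determinant with rows $(2\delta_ie_i,\ \delta_i^2,\ -1)$. In each other block choose $m+1$ internal edges and form the determinant with rows $(2\delta_ie_i,\ \delta_i^2)$.

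The product of these determinants is affine in each $e_i$ separately. It is not identically zero: set the two mentioned edges, and one chosen edge in each other block, equal to zero, and let the remaining $m$ chosen edges of each block be a basis. Since $m\ge2$, no nonempty open subset of the unit sphere lies in an affine hyperplane. Treating one variable at a time, we conclude that the product is nonzero for some unit vectors arbitrarily near the given $e_i$. Close the polygon with unit links by Remark 1.

Now (7) on the distinguished block gives $s=0$. Then (7) gives $u_j=0$ and $g_{jj}=0$ on every block, and (6) on the links gives $g_{j,j+1}=0$. $\square$

## 3. Dimension of Closest Equilateral Polygons.

We begin with the upper bound, adapting the rank reductions of [6, 7, 8] to (1).

**Lemma 4.** *Every $n$-gon in $\mathbb R^m$, $m\ge1$, has a closest equilateral polygon in $\mathbb R^{m+r}$ for some $r\ge0$ with*

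$$
r\le3\qquad\text{and}\qquad mr+\tfrac12r(r+1)\le n-1.\tag{8}
$$

*Proof.* Choose a closest polygon $y_i=(p_i,h_i)\in\mathbb R^m\times\mathbb R^r$ with $r$ least possible.

The objective and the side lengths depend on the $h_i$ only through $\|h_i\|$ and $h_i\cdot h_{i+1}$. These numbers can be realized in $\mathbb R^3$. First choose $h_1',h_2'\in\mathbb R^3$ with the Gram matrix of $h_1,h_2$. Then, for $i=2,\dots,n-1$, choose $h'_{i+1}\in\mathbb R^3$ so that $h_1',h_i',h_{i+1}'$ have the Gram matrix of $h_1,h_i,h_{i+1}$. Hence $r\le3$.

Suppose the second inequality fails. Counting unknowns and equations, we find an $m\times r$ matrix $U$ and a symmetric $r\times r$ matrix $G$, not both zero, such that $2\Delta p_i\cdot U\Delta h_i+\Delta h_i\cdot G\Delta h_i$ is independent of $i$. Put

$$
H(t):=I+tG-t^2U^{\mathrm T}U,\qquad y_i(t):=\big(p_i+tUh_i,\ H(t)^{1/2}h_i\big),
$$

for those $t$ at which $H(t)$ is positive semidefinite. The terms in $t^2$ cancel both in the squared side lengths and in the objective. So $\mathbf y(t)$ is equilateral and the objective is affine in $t$. Being minimal at the interior point $t=0$, the objective is constant.

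Since $(U,G)\ne0$, the matrix $H(t)$ is not positive definite for all real $t$. It is therefore singular and positive semidefinite at some $t$, and there $\mathbf y(t)$ contradicts the minimality of $r$. $\square$

For $m=2$ and $n=3$, (8) forces $r=0$, which recovers the planarity found in [1]. For $m\ge 2$, Lemma 4 cannot be improved for any number of vertices:

**Theorem 1.** *For all $m\ge2$ and $n\ge3$,*

$$
D(m,n)=\begin{cases}
m,&n\le m+1,\\
m+1,&m+2\le n\le 2m+3,\\
m+2,&2m+4\le n\le 3m+6,\\
m+3,&n\ge3m+7.
\end{cases}
$$

*Further, if $D=D(m,n)>m$, then $E_{D-1}>E_D$ on a nonempty open set of $n$-gons in $\mathbb R^m$.*

*Proof.* The claimed value is $m+r$, where $r$ is the largest integer satisfying (8). Lemma 4 gives the upper bound. For the lower bound and the last assertion, let $r\ge1$. By Lemma 2 and the continuity of $E_d$, it suffices to find a rigid $n$-gon with $r$ blocks and unit edges, not all parallel. There are three cases.

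*Case 1: $r=1$.* Use the standard block of size $n\ge m+2$. Take a closed walk of length $n$ along the edges of a regular unit $m$-simplex that visits every vertex. Such a walk exists because $m\ge2$: start with a cycle through all the vertices, and repeatedly replace one step by two steps through a third vertex.

The edges $e_i$ of this walk span $\mathbb R^m$. So $V:=\{(e_i\cdot u)_{i=1}^n:u\in\mathbb R^m\}$ has dimension $m<n-1$. The vector $\delta=(\delta_1,\dots,\delta_n)$ is nonzero and has sum zero, so its coordinate permutations span a space of dimension $n-1$. After reordering the edges we may therefore assume that $\delta\notin V$.

As there is only one block, all $n$ equations have the form (7), with $\delta_n=a-(-1)^n\ne0$. Divide the $i$th equation by $\delta_i$ and add them all. This gives $s\sum_i1/\delta_i=0$. By (3),

$$
\sum_{i=1}^n\frac1{\delta_i}=\begin{cases}
\dfrac a{(1-2a)(1-a)}-\dfrac a{3(3-a)},&n\text{ even},\\[3mm]
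\dfrac1{1-2a}-\dfrac1{3-a}-\dfrac1{12}+\dfrac1{1+a},&n\text{ odd},
\end{cases}
$$

which is positive in both cases. Hence $s=0$, and $2e_i\cdot u_1+\delta_ig_{11}=0$ for all $i$. Since $\delta\notin V$, we get $g_{11}=0$ and then $u_1=0$.

*Case 2: $r=2$ and $n=2m+4$.* Use the standard block of size $k=m+2$, followed by its reversal. As in the proof of Lemma 3, choose unit vectors $e_1,\dots,e_{k-1}$ for which the rows $(2\delta_ie_i,\delta_i^2)$ form a basis of $\mathbb R^{m+1}$. These $e_i$ span $\mathbb R^m$. With any unit vector $e_k$, take the polygon whose edges are

$$
e_1,\dots,e_{k-1},\ e_k,\ -e_{k-1},\dots,-e_1,\ -e_k.
$$

On the second block both the edges and the differences $\delta_i$ have changed sign. Thus (7) imposes the same nonsingular system on $(u_1,g_{11})$ and on $(u_2,g_{22})$, and these pairs are equal. The two links now give

$$
2(g_{11}-g_{12})=s,\qquad2a^2(g_{11}-g_{12})=s.
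$$

As $a^2\neq1$, we have $s=0$ and $g_{12}=g_{11}$. By (7), all the unknowns vanish.

*Case 3: $r\in\{2,3\}$ and $n>r(m+2)$.* Use $r-1$ standard blocks of size $m+2$, and one standard block of the remaining size, which is at least $m+3$. In a standard block $\delta_1^2\ne\delta_2^2$. In the regular planar $n$-gon with unit edges, the links on either side of a block of size $m+2$ make the angle $2\pi(m+2)/n\in(0,\pi)$. Lemma 3 now supplies the required polygon. $\square$

The polygons just constructed may cross themselves, but the need for five dimensions does not depend on this:

**Theorem 2.** *For every sufficiently large $B$ there is a strictly convex planar $6B$-gon all of whose closest equilateral polygons have affine dimension five.*

*Proof.* We first find a block and a polygon $\mathbf p$ for which $\mathrm X(\mathbf p)$ is strictly convex, and then perturb.

Put $\mu:=a/(1-2a)$ and $\nu:=1/(3-a)$. The difference $\mu-\nu$ is negative at $a=0$ and equals $\frac3{22}>\frac18$ at $a=\frac14$. Choose $a\in(0,\frac14)$ with $\mu-\nu=\frac18$. Then $0<\nu<\mu<\frac12$, and

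$$
(a,\ 1-a,\ -2,\ 2,\ a-1,\ -a)
$$

is a block with weights $(\mu,-\nu,-\frac14,-\nu,\mu)$. Use $B$ copies of it.

Let $t:=\pi/B$, and let $e_1,\dots,e_6$ be the unit vectors with direction angles

$$
-\omega_2t,\quad-\omega_1t,\quad0,\quad\omega_1t,\quad\omega_2t,\quad t,
$$

where the constants $\omega_1,\omega_2$ are chosen below. Let $e_{i+6}$ be $e_i$ rotated by $2t$. These edges sum to zero and define $\mathbf p$. By (4), the polygon $\mathbf x=\mathrm X(\mathbf p)$ has

$$
\begin{aligned}
\Delta x_3&=\tfrac12e_3+\nu(e_2+e_4),&\qquad\Delta x_4&=\tfrac14e_3+(1-2\nu)e_4-\mu e_5,\\
\Delta x_5&=\nu e_4+(1+2\mu)e_5,&\Delta x_6&=e_6-\mu(e_5+e_7).
\end{aligned}
$$

For small $t$, symmetry and $\mu<\frac12$ show that $\Delta x_3$ and $\Delta x_6$ have direction angles exactly $0$ and $t$. As $t\to0$, the edges $\Delta x_4$ and $\Delta x_5$ tend to the positive multiples $\frac32-3\mu$ and $1+2\mu+\nu$ of $e_3$. Their direction angles are

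$$
\frac{(1-2\nu)\omega_1-\mu\omega_2}{\frac32-3\mu}\,t+O(t^3)\qquad\text{and}\qquad\frac{\nu\omega_1+(1+2\mu)\omega_2}{1+2\mu+\nu}\,t+O(t^3).
$$

Since $(1-2\nu)(1+2\mu)+\mu\nu>0$, we can choose $\omega_1,\omega_2$ to make the two coefficients of $t$ equal to $\frac13$ and $\frac23$.

By reflection and rotation symmetry, $\mathbf x$ then turns by $t/3+O(t^3)$ at every vertex, and by $2\pi$ in total. So it is strictly convex for large $B$. Strict convexity is an open condition, and consecutive links of $\mathbf p$ are not parallel. Lemma 3 followed by Lemma 2 gives the result. $\square$

## 4. Complexity of Closest Equilateral Polygons.

We now fix the ambient dimension. An instance of Partition consists of nonnegative integers $q_1,\dots,q_M$ with sum $W\ge1$. It is *solvable* if $\sum_j\pm q_j=0$ for some choice of signs, and deciding this is NP-complete [14].

We say that $(m,d)$ *encodes Partition* if to every instance one can attach a polygon $\mathbf x$ in $\mathbb R^m$ and numbers $K$ and $\eta\in(0,1]$ such that

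$$
E_d(\mathbf x)\le K+\tfrac12\eta^2\ \text{ if the instance is solvable},\qquad E_d(\mathbf x)>K+\eta^2\ \text{ otherwise}.\tag{9}
$$

Here $n$, $\|\mathbf x\|$ and $\log(1/\eta)$ must be polynomially bounded in the size of the instance. Also $\mathbf x$, $K$ and $\eta$ must be computable to $b$ bits in time polynomial in that size and $b$.

In the next two proofs, implied constants depend only on $m$, and $\varepsilon_0>0$ is a rational constant chosen small in terms of them. With two extra dimensions, each block can be made to turn on a circle:

**Lemma 5.** *For every $m\ge1$, the pair $(m,m+2)$ encodes Partition.*

*Proof.* Use $B=2M+4$ standard blocks of size $k=2m+4$. Each has $\phi_1=a$, $\phi_k=1$ and $\delta_{k-1}=3$, and has $2m$ differences $\delta_3,\dots,\delta_{k-2}$ equal to $\pm4$. Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. Choose $e_3,\dots,e_{k-2}$ so that $\delta_ie_i$ runs through $\pm12f_1,\dots,\pm12f_m$. For $i\in\{1,2,k-1\}$ put $e_i:=\sqrt{25-\delta_i^2}\,f_1$. Thus $\|e_i\|^2+\delta_i^2=25$ for all $i<k$.

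For the links, let $L(\alpha):=\sqrt{24-a^2+2a\cos\alpha}$. For unit vectors $w,w'$,

$$
L(\alpha)^2+\|aw'-w\|^2=25+2a(\cos\alpha-w\cdot w').\tag{10}
$$

Put $\varepsilon:=\varepsilon_0/W^2$, and define $\beta$ near $\pi/2$ by

$$
2L(\beta)=2L(\pi/2)+\sum_{j=1}^M\big(L(0)-L(\varepsilon q_j)\big).\tag{11}
$$

The sum is $O(\varepsilon^2W^2)=O(\varepsilon_0\varepsilon)$, and $L'(\pi/2)\ne0$. So $\beta$ exists and $|\beta-\pi/2|\le\varepsilon/4$. Set

$$
(\alpha_1,\dots,\alpha_B):=(\varepsilon q_1,\dots,\varepsilon q_M,\ \beta,\ \beta,\ \underbrace{0,\dots,0}_{M},\ \tfrac\pi2,\ \tfrac\pi2).
$$

For $j\le M+2$, give the $j$th block the internal edges $e_1,\dots,e_{k-1}$ and the outgoing link $L(\alpha_j)f_1$. For $j>M+2$, use $-e_1,\dots,-e_{k-1}$ and $-L(\alpha_j)f_1$. By (11) these edges sum to zero, so they define a polygon $\mathbf p$ with $p_1=0$. Take $\mathbf x=\mathrm X(\mathbf p)$ and $K$ as in Lemma 1, and put $\eta:=(\varepsilon_0\varepsilon/B)^2$. These data are obtained from a fixed algebraic number $a$ by arithmetic, cosines and square roots, and they meet the size and computability requirements.

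Suppose the instance is solvable. Then $\sum_j\pm\alpha_j=0$ for some signs. So the plane orthogonal to $\mathbb R^m$ contains unit vectors $w_1,\dots,w_B$ with angle $\alpha_j$ between $w_j$ and $w_{j+1}$, cyclically. By (10), all sides of the polygon $y_i=p_i+\phi_iw_{j(i)}$ equal $5$. Lemma 1 gives $E_{m+2}(\mathbf x)=K$.

Conversely, let $\mathbf y$ be equilateral in $\mathbb R^{m+2}$, with side $\ell$ and $\|\mathbf x-\mathbf y\|^2\le K+\eta^2$. By (5) there are vectors $v_j$ with $y_i=p_i+\phi_iv_{j(i)}+O(\eta)$. Comparing an edge with $|\delta_i|=4$ to the edge with $\delta_i=3$ gives

$$
4\|v_j\|-3-O(\eta)\le\ell\le3\|v_j\|+4+O(\eta),
$$

so $\|v_j\|$ and $\ell$ are $O(1)$. Let $u_j$ be the projection of $v_j$ to $\mathbb R^m$. On the internal edges of block $j$ we now have

$$
2\delta_i\,\Delta p_i\cdot u_j+\delta_i^2(\|v_j\|^2-1)=\ell^2-25+O(\eta).
$$

Subtracting the equations with opposite values of $\delta_i\Delta p_i$ and $\delta_i^2=16$ gives $u_j=O(\eta)$. The equations with $\delta_i^2=16$ and $\delta_i^2=9$ then give $\|v_j\|=1+O(\eta)$ and $\ell=5+O(\eta)$.

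Thus $v_j$ is within $O(\eta)$ of a unit vector $w_j$ in the plane orthogonal to $\mathbb R^m$. The links and (10) give $w_j\cdot w_{j+1}=\cos\alpha_j+O(\eta)$, so the angle between these vectors is $\alpha_j+O(\sqrt\eta)$. Going once around the cycle, we find that some sum $\sum_j\pm\alpha_j$ is within $O(B\sqrt\eta)=O(\varepsilon_0\varepsilon)$ of $2\pi\mathbb Z$.

The four angles $\beta,\beta,\frac\pi2,\frac\pi2$ contribute a multiple of $\pi$, up to an error of at most $\varepsilon/2$. Hence $\varepsilon\sum_j\pm q_j$ is at distance less than $\varepsilon$ from $\pi\mathbb Z$. Its absolute value is at most $\varepsilon_0$, so the integer $\sum_j\pm q_j$ is zero. $\square$

In the plane there is no room for these circles. We replace them by a chain of two-position switches:

**Lemma 6.** *The pair $(1,2)$ encodes Partition.*

*Proof.* We first analyze one switch, then join $M$ of them, and finally verify (9).

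*One switch.* Let $f:=(1,0)$ and $u(\theta):=(\cos\theta,\sin\theta)$. For small $\theta$ and $\tau$, consider the equations

$$
\|u(\theta)+w-(3-\tau)f\|=2,\qquad\|w-u(\theta')-(1+\tau)f\|=2,\tag{12}
$$

whose unknowns are a unit vector $w$ and an angle $\theta'\in[-\frac\pi2,\frac\pi2]$.

At $\theta=\tau=0$, the first equation gives $w=w^\sigma:=(1,\sigma\sqrt{15})/4$ with $\sigma=\pm1$. The second then places $-u(\theta')$ on two circles, whose common points are $-f$ and $w^\sigma$. The latter has $\cos\theta'=-\frac14$ and is excluded, so $\theta'=0$.

Write $w$ as $w^\sigma$ rotated by $\psi$. The linearization of (12) at this solution is

$$
\sigma\sqrt{15}\,(\theta+2\psi)=7\tau,\qquad\sigma\sqrt{15}\,(\theta'-2\psi)=7\tau,
$$

which is nonsingular in $(\psi,\theta')$. Suppose (12) holds up to errors $O(\eta)$, with $\theta,\tau,\eta$ small. By compactness $(w,\theta')$ is near one of the two solutions $(w^\sigma,0)$, and the implicit function theorem gives

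$$
\theta'=-\theta+\sigma\kappa\tau+O(\theta^2+\tau^2+\eta),\qquad\kappa:=14/\sqrt{15}<4.\tag{13}
$$

It also gives, for each $\sigma$, an exact solution of (12) near $(w^\sigma,0)$, which satisfies (13) without the term $\eta$.

*The polygon.* By appending a zero we may assume that $M$ is even. Put

$$
\varepsilon:=\varepsilon_0(MW)^{-4},\qquad\eta:=\varepsilon^{3/2},\qquad\tau_j:=\varepsilon q_j,
$$

so that

$$
M\varepsilon^2W^2\le\sqrt{\varepsilon_0}\,\eta,\qquad M\eta\le\sqrt{\varepsilon_0}\,\varepsilon.\tag{14}
$$

Define $\gamma_0:=0$ and, for $j=1,\dots,M$,

$$
\gamma_{2j-1}:=\gamma_{2j-2}+\tfrac12(-1)^{j-1}(3-\tau_j),\qquad\gamma_{2j}:=\gamma_{2j-1}+\tfrac12(-1)^{j-1}(1+\tau_j).
$$

Then $\gamma_{2M}=0$. The collinear rational polygon $\mathbf x$ consists of $2M$ consecutive pairs of vertices. Pair $0$ is $(-Mf,Mf)$, and pair $i$ is $(\gamma_if,\gamma_if)$ for $0<i<2M$.

Write the $i$th pair of a planar polygon $\mathbf y$ as $(c_i-\frac12v_i,\ c_i+\frac12v_i)$, with $i$ taken modulo $2M$. Then $\mathbf y$ is equilateral with side $\ell$ exactly when

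$$
\|v_i\|=\ell,\qquad\|v_i+v_{i+1}-2(c_{i+1}-c_i)\|=2\ell\qquad\text{for all }i.\tag{15}
$$

In that case, expanding the squares gives

$$
\|\mathbf x-\mathbf y\|^2=K+M\|v_0-f\|^2+2\sum_i\|c_i-\gamma_if\|^2,\qquad K:=M(2M-1).\tag{16}
$$

Write $v_{2j}=(-1)^j\ell\,u(\theta_j)$ with $|\theta_j|\le\pi$, and $v_{2j-1}=(-1)^{j-1}\ell\,w_j$. If $\ell=1$ and $c_i=\gamma_if$ for all $i$, then the second condition in (15), for $i=2j-2$ and $i=2j-1$, is the pair of equations (12) with

$$
(\theta,w,\theta',\tau)=(\theta_{j-1},w_j,\theta_j,\tau_j).
$$

*Verification of (9).* Suppose $\mathbf y$ is equilateral and $\|\mathbf x-\mathbf y\|^2\le K+\eta^2$. By (16), $\ell=1+O(\eta)$, $\theta_0=O(\eta)$ and $c_i=\gamma_if+O(\eta)$. So all $M$ copies of (12) hold up to $O(\eta)$. The first equation of each gives $\|u(\theta_{j-1})-3f\|\le3+O(\tau_j+\eta)<\sqrt{10}$, and hence $|\theta_{j-1}|<\pi/2$. This also covers $\theta_M=\theta_0$.

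We can therefore apply (13) for $j=1,\dots,M$ in turn, with some signs $\sigma_j$. By induction $|\theta_j|\le5\varepsilon W$, since (13) and (14) bound it by $\kappa\varepsilon W+O(\sqrt{\varepsilon_0}\,\varepsilon)$. The alternating sum of the relations (13) is

$$
\theta_M-\theta_0=\kappa\varepsilon\sum_{j=1}^M(-1)^j\sigma_jq_j+O(M\varepsilon^2W^2+M\eta).\tag{17}
$$

The left side vanishes and the error is $O(\sqrt{\varepsilon_0}\,\varepsilon)$. So the integer sum is zero, and the instance is solvable.

Conversely, suppose there are signs with $\sum_j(-1)^j\sigma_jq_j=0$. Set $\ell=1$, $c_i=\gamma_if$ and $\theta_0=0$, and solve the $M$ copies of (12) exactly, one after another, with these signs. The same induction gives (17) without the term $M\eta$, so $\theta_M=O(\sqrt{\varepsilon_0}\,\eta)$.

The pairs $0,\dots,2M-1$ now form a polygon with unit edges, except that the closing edge has length $1+O(\sqrt{\varepsilon_0}\,\eta)$. The two edges at the last vertex are close to the linearly independent vectors $-w^{\sigma_M}$ and $\frac12w^{\sigma_M}-f$. By the inverse function theorem, moving this vertex by $O(\sqrt{\varepsilon_0}\,\eta)$ makes both lengths equal to one. Then (16) gives $E_2(\mathbf x)\le K+O(\varepsilon_0\eta^2)\le K+\frac12\eta^2$. $\square$

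Together with Lemma 4, these two constructions cover every pair of dimensions:

**Theorem 3.** *Fix $1\le m\le d$. Given a polygon $\mathbf x$ with vertices in $\mathbb Q^m$ and a positive integer $b$ in unary, consider the problem of computing $E_d(\mathbf x)$ to within $2^{-b}$. This problem is solvable in polynomial time if $d=1$ or $d\ge m+3$. It is NP-hard if $2\le d\le m+2$.*

*Proof.* Suppose $2\le d\le m+2$. Use Lemma 6 if $d=2$. Otherwise use Lemma 5 with $d-2$ in place of $m$, noting that $\mathbb R^{d-2}\subseteq\mathbb R^m$. Since $\sqrt{E_d}$ is $1$-Lipschitz and at most $\|\mathbf x\|$, rounding $\mathbf x$ to polynomially many bits changes $E_d$ by less than $\eta^2/10$. One evaluation with polynomially large $b$ then distinguishes the two cases of (9).

Suppose $d\ge m+3$. By Lemma 4, $E_d=E_\infty$. Let $Z$ be the Gram matrix of the $y_i$, and let $P$ be the $n\times m$ matrix whose rows $p_i$ are their projections to $\mathbb R^m$. A pair $(P,Z)$ arises in some dimension exactly when $Z\succeq PP^{\mathrm T}$. Hence $E_\infty(\mathbf x)$ is the value of the semidefinite program

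$$
\begin{aligned}
\text{minimize}\quad&\|\mathbf x\|^2-2\,\mathbf x\cdot\mathbf p+\operatorname{tr}Z\\
\text{subject to}\quad&Z_{ii}-2Z_{i,i+1}+Z_{i+1,i+1}\text{ independent of }i,\qquad\begin{bmatrix}I&P^{\mathrm T}\\P&Z\end{bmatrix}\succeq0.
\end{aligned}
$$

Comparison with the zero polygon shows that a minimizer has $\|\mathbf y\|\le2\|\mathbf x\|$, so we may add the constraint $\operatorname{tr}Z\le4\|\mathbf x\|^2+2n$. The feasible set is then explicitly bounded. Within the subspace defined by the linear constraints, it contains a ball of constant radius about $(0,I)$. Under these conditions the ellipsoid method finds the value to within $2^{-b}$ in polynomial time [15].

Finally, suppose $d=1$. For odd $n$ every equilateral polygon is constant, and the centroid is optimal. For even $n$ we have $y_i=c+\ell k_i$, where $\ell\ge0$, $k_1=0$ and $k_{i+1}-k_i=\pm1$ cyclically. The objective depends on the walk $(k_i)$ only through $\sum k_i$, $\sum k_i^2$ and $\sum x_ik_i$, and is nonincreasing in the last sum. The first two sums take polynomially many values. Dynamic programming over $i$, $k_i$ and their partial sums finds the largest $\sum x_ik_i$ for each pair of values. For each pair it remains to minimize a convex quadratic in $(c,\ell)$. $\square$

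We close by noting the limits of these results. The reductions use exponentially small gaps, so they do not exclude efficient approximation to a fixed relative accuracy. We have not determined the thresholds of Theorem 1 for $m=1$, or the least number of vertices for which a convex polygon needs five dimensions.
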